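\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bl}{{\bm\lambda}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\Xl}{X_{m:m}^{\lambda}}
\newcommand{\Xt}{X_{n:n}^{\theta}}
\newcommand{\rl}{r_{m:m}^{\lambda}}
\newcommand{\rt}{r_{n:n}^{\theta}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Likelihood ratio ordering of largest order statistics\\ over classes of scale models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two samples of independent lifetimes with distribution functions $F(\lambda_i t)$, $i=1,\ldots,m$, and $F(\theta_j t)$, $j=1,\ldots,n$. For each $k\geq1$ we define a class $\cC_k$ of baseline distributions by conditions on the first $k$ derivatives of the reverse hazard rate. We find a condition on the scale parameters that is necessary and sufficient for the two largest order statistics to be likelihood ratio ordered for every $F\in\cC_k$. Both samples may be fully heterogeneous. The case $k=1$ contains the multiple-outlier theorem of Kochar and Torrado and removes one of its three assumptions on $F$. For $k=2$ the condition compares truncated averages of the parameters. Every gamma distribution belongs to $\cC_2$, and it belongs to $\cC_3$ exactly when its shape parameter is at most one. This yields comparisons of generalized gamma samples with arbitrary common shape parameters.
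\end{abstract}

\section{Introduction}

Let $F$ be a lifetime distribution with a positive continuous density $f$ on $(0,\infty)$, and let $r=f/F$ be its reverse hazard rate. In the scale model with baseline $F$ and positive parameters $\bl=(\lambda_1,\ldots,\lambda_m)$, one observes independent variables with distribution functions $F(\lambda_it)$. Their maximum $\Xl$ is the lifetime of a parallel system. We ask when it is smaller, in the likelihood ratio order, than the maximum $\Xt$ for a second vector $\bt=(\theta_1,\ldots,\theta_n)$. \citet[Theorem 4.6]{KT} proved this ordering for
\begin{equation}\label{eq:KT}
\bl=(\underbrace{\lambda_1,\ldots,\lambda_1}_{p},\underbrace{\lambda_0,\ldots,\lambda_0}_{q}),\qquad
\bt=(\underbrace{\lambda_1^*,\ldots,\lambda_1^*}_{p},\underbrace{\lambda_0,\ldots,\lambda_0}_{q})
\end{equation}
with $\lambda_1^*\leq\min(\lambda_0,\lambda_1)$. They assumed that $tr(t)$ and $tr'(t)/r(t)$ are decreasing and that $t^2r'(t)$ is increasing.

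For the weaker reverse hazard rate order, majorization of the parameters is sufficient in any dimension, under a convexity assumption on the baseline \citep{KFK}. For exponential components it also gives the likelihood ratio order when $n=2$ \citep{DKR}, but not when $n=3$ \citep{BEP}. Most later work therefore restricts the vectors. One sample is homogeneous in \citet{KX}, \citet{ZB14} and \citet{FB}. Each vector takes two values in \citet{Zhao}, \citet{ZB12,ZB15} and \citet{TK}. See also \citet{HPB} for exponentiated generalized gamma components. For general vectors, the closest works we know of are \citet{WZ}, on the $d$-larger order for exponential components, and \citet{Wang}, on the $q$-larger order for scale models, including the generalized gamma family. Both give sufficient conditions.

Here we determine all pairs of vectors for which the ordering holds throughout a class of baselines. We use classes $\cC_1\supset\cC_2\supset\cdots$, where $\cC_1$ is defined by the first two assumptions of Kochar and Torrado. Our main result, Theorem \ref{th:main}, states that $\Xl\leq_{lr}\Xt$ for every $F\in\cC_k$ if and only if $m\leq n$ and
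\begin{equation}\label{eq:intro}
\frac{\sum_{\theta_j<c}(c-\theta_j)^{k-1}}{\sum_{\lambda_i<c}(c-\lambda_i)^{k-1}}
\quad\text{is decreasing in } c>\min_i\lambda_i .
\end{equation}
Hence every condition on the parameters that is sufficient throughout $\cC_k$ implies \eqref{eq:intro}. For one fixed baseline, \eqref{eq:intro} is in general only sufficient, and we do not claim that it includes every criterion designed for a particular baseline.

We apply the theorem to the generalized gamma distribution $GG(\beta,\alpha)$, with density
\[
f(t)=\frac{\beta}{\Gamma(\alpha/\beta)}\,t^{\alpha-1}e^{-t^\beta},\qquad t>0,\quad \alpha,\beta>0 .
\]
The choices $\beta=1$ and $\alpha=\beta$ give the gamma and Weibull distributions. \citet{KT} verified their three assumptions for $\alpha\leq\beta\leq1$. After raising the scale parameters to the power $\beta$, we can use $k=2$ for all $\alpha$ and $\beta$, and the weaker condition with $k=3$ exactly when $\alpha\leq\beta$. The condition with $k=1$ is already necessary for the ordering to hold for all generalized gamma baselines, and the one with $k=2$ for it to hold for all exponentiated gamma baselines. For a set of configurations that includes the homogeneous and nested two-valued ones, we also obtain a necessary and sufficient condition for each fixed generalized gamma baseline.

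Section \ref{sec:def} introduces the classes $\cC_k$ and the corresponding orders of vectors. Section \ref{sec:rh} treats the reverse hazard rate order. Section \ref{sec:lr} contains the main theorem and its applications.

\section{Basic definitions}\label{sec:def}

The words \emph{increasing} and \emph{decreasing} are meant in the weak sense. All distributions below are concentrated on $(0,\infty)$ and have a positive continuous density there. The vectors $\bl$ and $\bt$ have $m$ and $n$ positive entries, respectively. We write $\lambda_{(1)}\leq\cdots\leq\lambda_{(m)}$ for the ordered entries, $\bl^\beta=(\lambda_1^\beta,\ldots,\lambda_m^\beta)$ and $x_+=\max(x,0)$.

\begin{definition}
Let $X$ and $Y$ have densities $f_X,f_Y$ and reverse hazard rates $r_X,r_Y$. We write
\begin{itemize}
\item[a)] $X\leq_{rh}Y$ (reverse hazard rate order) if $r_X\leq r_Y$;
\item[b)] $X\leq_{lr}Y$ (likelihood ratio order) if $f_Y/f_X$ is increasing.
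\end{itemize}
\end{definition}

The second order implies the first. The first says that the ratio $F_Y/F_X$ of the distribution functions is increasing. Since $f_Y/f_X=(F_Y/F_X)(r_Y/r_X)$,
\begin{equation}\label{eq:SS}
X\leq_{rh}Y\ \text{ and }\ r_Y/r_X\text{ increasing}\quad\Longrightarrow\quad X\leq_{lr}Y ;
\end{equation}
see \citet[Theorem 1.C.4]{SS}.

\begin{definition}
For $m=n$, we write $\bl\overset{w}{\leq}\bt$ (weak majorization) if $\sum_{i\leq j}\lambda_{(i)}\geq\sum_{i\leq j}\theta_{(i)}$ for $j=1,\ldots,n$.
\end{definition}

For an integer $k\geq1$ and $c\geq0$, put
\[
L_k^\lambda(c)=\frac1{(k-1)!}\sum_{i:\,\lambda_i<c}(c-\lambda_i)^{k-1}.
\]
This function is increasing and left-continuous, and $L_{k+1}^\lambda(c)=\int_0^cL_k^\lambda(x)\,dx$. We denote by $dL_k^\lambda$ the measure that gives mass $L_k^\lambda(c)$ to $(0,c)$. For $m=n$, weak majorization is equivalent to $L_2^\lambda\leq L_2^\theta$ \citep[Chapter 4]{MOA}.

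\begin{definition}
We write $\bl\preceq_k\bt$ if $m\leq n$ and $L_k^\theta/L_k^\lambda$ is decreasing on $(\lambda_{(1)},\infty)$.
\end{definition}

The ratio tends to $n/m$ at infinity, so
\begin{equation}\label{eq:dom}
\bl\preceq_k\bt\quad\Longrightarrow\quad L_k^\lambda(c)\leq L_k^\theta(c)\ \text{ for all }c .
\end{equation}
These relations are familiar stochastic orders applied to the empirical distributions of the parameters. The case $k=1$ corresponds to the reverse hazard rate order, and $k=2$ to the mean inactivity time order \citep{KA}. In general they are left-tail versions of the orders of \citet{FP}.

Let $\bar\lambda(c)$ be the average of those entries of $\bl$ that do not exceed $c$, and define $\bar\theta(c)$ likewise.

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[a)] If $\bl\preceq_k\bt$, then $\bl\preceq_{k+1}\bt$.
\item[b)] $\bl\preceq_2\bt$ if and only if $m\leq n$, $\theta_{(1)}\leq\lambda_{(1)}$ and $\bar\theta(c)\leq\bar\lambda(c)$ for all $c\geq\lambda_{(1)}$.
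\end{itemize}
\end{lemma}

\begin{proof}
a) For $c>\lambda_{(1)}$ and $x\leq c$ we have $L_k^\theta(x)L_k^\lambda(c)\geq L_k^\lambda(x)L_k^\theta(c)$. Integrating over $x\in(0,c)$ gives $L_{k+1}^\theta(c)L_k^\lambda(c)\geq L_{k+1}^\lambda(c)L_k^\theta(c)$. Thus the continuous, piecewise smooth function $L_{k+1}^\theta/L_{k+1}^\lambda$ has a nonpositive derivative.

b) The inequality $\theta_{(1)}\leq\lambda_{(1)}$ is necessary by \eqref{eq:dom}. When it holds, the right derivative of $\log(L_2^\theta/L_2^\lambda)$ at $c>\lambda_{(1)}$ is
\[
\frac1{c-\bar\theta(c)}-\frac1{c-\bar\lambda(c)} .
\]
This is nonpositive exactly when $\bar\theta(c)\leq\bar\lambda(c)$. At $c=\lambda_{(1)}$ the latter inequality is automatic.
\end{proof}

In part b) one only has to test values of $c$ that are entries of one of the two vectors.

We turn to the baselines. Whenever the expressions make sense, put
\[
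\psi(t)=tr(t),\qquad g_j(t)=(-1)^j\psi^{(j)}(t),\qquad \eta_j(t)=\frac{tg_j(t)}{g_{j-1}(t)} .
\]

\begin{definition}
The baseline $F$ belongs to $\cC_k$ if, on $(0,\infty)$, the function $\psi$ is $k$ times continuously differentiable, $g_0,\ldots,g_{k-1}$ are positive, and $\eta_k$ is nonnegative and increasing.
\end{definition}

We have $\eta_1(t)=-1-tr'(t)/r(t)$. So $F\in\cC_1$ means that $tr(t)$ and $tr'(t)/r(t)$ are decreasing. Replacing $F$ by $F^\gamma$, $\gamma>0$, multiplies $\psi$ by $\gamma$. Hence each $\cC_k$ is closed under taking powers.

\section{Reverse hazard rate ordering results}\label{sec:rh}

The maximum $\Xl$ has distribution function $\prod_iF(\lambda_it)$, and therefore reverse hazard rate
\begin{equation}\label{eq:rh}
\rl(t)=\frac1t\sum_{i=1}^m\psi(\lambda_it).
\end{equation}
\citet[Theorem 3.2]{KT} showed that weak majorization implies the reverse hazard rate order when $\psi$ is decreasing and convex. To handle every $k$, we use the integral representation of multiply monotone functions due to \citet{Will}.

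\begin{lemma}\label{lem:rep}
Let $F\in\cC_k$. Then $g_{j-1}(t)=\int_t^\infty g_j(u)\,du$ for $j=1,\ldots,k$, and
\begin{equation}\label{eq:rep}
\rl(t)=t^{k-1}\int_0^\infty g_k(ct)L_k^\lambda(c)\,dc=t^{k-2}\int_0^\infty g_{k-1}(ct)\,dL_k^\lambda(c).
\end{equation}
\end{lemma}

\begin{proof}
The functions $g_0,\ldots,g_{k-1}$ are positive and decreasing. Since $\int_1^\infty g_0(u)\,du/u=-\log F(1)<\infty$, the function $g_0$ tends to zero at infinity. So does $g_j$ for $1\leq j\leq k-1$, because $\int_1^\infty g_j\leq g_{j-1}(1)$. This proves the first assertion. By iteration and Tonelli's theorem, for $j=1,\ldots,k$,
\[
\psi(\lambda_it)=\int_{\lambda_it}^\infty\frac{(u-\lambda_it)^{j-1}}{(j-1)!}\,g_j(u)\,du
=t^j\int_{\lambda_i}^\infty\frac{(c-\lambda_i)^{j-1}}{(j-1)!}\,g_j(ct)\,dc .
\]
Sum over $i$, and take $j=k$ and $j=k-1$, to obtain the two expressions in \eqref{eq:rep}. For $k=1$ the second one is \eqref{eq:rh} itself.
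\end{proof}

The lemma also shows that $\cC_{k+1}\subset\cC_k$. Indeed, for $F\in\cC_{k+1}$ it gives $1/\eta_k(t)=\int_1^\infty g_k(st)/g_k(t)\,ds$, and the integrand decreases in $t$ because $\eta_{k+1}$ is increasing.

\begin{theorem}\label{th:rh}
Let $k\geq1$. Then $\Xl\leq_{rh}\Xt$ for every baseline $F\in\cC_k$ if and only if $L_k^\lambda\leq L_k^\theta$.
\end{theorem}

\begin{proof}
Sufficiency follows from the first expression in \eqref{eq:rep}, as $g_k\geq0$.

For necessity, let $U$ be a standard exponential variable. For integers $N\geq1$ define
\[
\phi_N(t)=\frac{\mathbb E\left[(U^{1/N}-t)^{k-1}\,\mathbf 1\{U^{1/N}>t\}\right]}{(k-1)!},\qquad
F_N(t)=\exp\left(-\int_t^\infty\frac{\phi_N(u)}u\,du\right).
\]
The function $\phi_N$ is obtained from $e^{-t^N}$ by $k-1$ successive integrations over $(t,\infty)$. It is positive, decreasing and integrable. Hence $F_N(0+)=0$ and $F_N(\infty)=1$, and $F_N$ is a baseline with $\psi=\phi_N$, $g_{k-1}(t)=e^{-t^N}$ and $\eta_k(t)=Nt^N$. Thus $F_N\in\cC_k$.

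As $U^{1/N}\to1$ and $U^{1/N}\leq\max(1,U)$, dominated convergence gives
\begin{equation}\label{eq:lim}
\lim_{N\to\infty}\sum_{i=1}^m\phi_N(\lambda_i/c)=c^{1-k}L_k^\lambda(c),\qquad c\notin\{\lambda_1,\ldots,\lambda_m\},
\end{equation}
and similarly for $\bt$. By \eqref{eq:rh}, the ordering for all the $F_N$ implies $L_k^\lambda\leq L_k^\theta$ outside a finite set. Left continuity removes the exceptions.
\end{proof}

\section{Likelihood ratio ordering results}\label{sec:lr}

As in \citet{KT}, we first study the ratio of the two reverse hazard rates and then apply \eqref{eq:SS}. In place of differentiating that ratio, we combine \eqref{eq:rep} with the following inequality. It is a version of a known property of hazard rate type orders \citep{Cap,JKP}. We include a proof because our measures may have infinite mass.

\begin{lemma}\label{lem:comp}
Let $\bl\preceq_k\bt$, $\mu=dL_k^\lambda$ and $\nu=dL_k^\theta$. Let $v$ and $w$ be positive, continuous and decreasing on $(0,\infty)$. Suppose that $v\leq1$, that $w$ tends to zero at infinity, and that $w$ is integrable for $\mu$ and $\nu$. Then
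\begin{equation}\label{eq:comp}
\int vw\,d\nu\int w\,d\mu\ \geq\ \int vw\,d\mu\int w\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
We have $v=\int_0^\infty\mathbf 1\{v>y\}\,dy$, and each set $\{v>y\}$ has the form $(0,a)$ with $0\leq a\leq\infty$. By linearity it suffices to prove \eqref{eq:comp} for $v=\mathbf 1_{(0,a)}$. There is equality if $a=0$ or $a=\infty$. Otherwise, after cancelling a common term, we must show that
\[
\int_{(0,a)}w\,d\nu\int_{[a,\infty)}w\,d\mu\ \geq\ \int_{(0,a)}w\,d\mu\int_{[a,\infty)}w\,d\nu .
\]
Decompose $w$ into its level sets in the same way, separately on $(0,a)$ and on $[a,\infty)$. These sets are bounded. By bilinearity it remains to check that, for $0\leq c\leq a\leq d<\infty$,
\[
L_k^\theta(c)\left(L_k^\lambda(d)-L_k^\lambda(a)\right)\geq L_k^\lambda(c)\left(L_k^\theta(d)-L_k^\theta(a)\right).
\]
This is clear if $L_k^\lambda(c)=0$. If not, $\rho=L_k^\theta/L_k^\lambda$ is decreasing on $[c,\infty)$, and
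\begin{align*}
L_k^\theta(d)-L_k^\theta(a)&=\rho(d)L_k^\lambda(d)-\rho(a)L_k^\lambda(a)\\
&\leq\rho(a)\left(L_k^\lambda(d)-L_k^\lambda(a)\right)\leq\rho(c)\left(L_k^\lambda(d)-L_k^\lambda(a)\right).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th:ratio}
Let $F\in\cC_k$. Then
\[
\bl\preceq_k\bt\quad\Longrightarrow\quad\frac{\rt(t)}{\rl(t)}\ \text{ is increasing in }t .
\]
\end{theorem}

\begin{proof}
Fix $0<s<t$, and set
\[
w(c)=g_{k-1}(cs),\qquad v(c)=\frac{g_{k-1}(ct)}{g_{k-1}(cs)} .
\]
Since $g_{k-1}$ is positive and decreasing, so is $w$, and $0<v\leq1$. Moreover,
\[
\frac{cv'(c)}{v(c)}=\eta_k(cs)-\eta_k(ct)\leq0 .
\]
By Lemma \ref{lem:rep}, $w$ tends to zero at infinity and is integrable for $dL_k^\lambda$ and $dL_k^\theta$. Thus Lemma \ref{lem:comp} applies. Multiplying \eqref{eq:comp} by $(st)^{k-2}$ and using the second expression in \eqref{eq:rep}, we get
\[
\rt(t)\,\rl(s)\geq\rl(t)\,\rt(s).\qedhere
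\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $k\geq1$, $\bl\in(0,\infty)^m$ and $\bt\in(0,\infty)^n$. Then
\[
\Xl\leq_{lr}\Xt\ \text{ for every baseline }F\in\cC_k\quad\Longleftrightarrow\quad\bl\preceq_k\bt .
\]
\end{theorem}

\begin{proof}
Let $\bl\preceq_k\bt$ and $F\in\cC_k$. By \eqref{eq:dom} and Theorem \ref{th:rh}, $\Xl\leq_{rh}\Xt$. Theorem \ref{th:ratio} and \eqref{eq:SS} then give $\Xl\leq_{lr}\Xt$.

Conversely, suppose that the likelihood ratio ordering holds throughout $\cC_k$. Then so does the reverse hazard rate ordering, and Theorem \ref{th:rh} gives $L_k^\lambda\leq L_k^\theta$. Letting $c\to\infty$ shows that $m\leq n$.

For a baseline $F^\gamma$, the ratio of the density of $\Xt$ to that of $\Xl$ is
\begin{equation}\label{eq:lr}
\left(\frac{\prod_jF(\theta_jt)}{\prod_iF(\lambda_it)}\right)^{\gamma}\,\frac{\sum_j\psi(\theta_jt)}{\sum_i\psi(\lambda_it)},
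\end{equation}
where $\psi$ is the function associated with $F$. Take $F=F_N$ from the proof of Theorem \ref{th:rh}. As $F_N^\gamma\in\cC_k$, the function \eqref{eq:lr} is increasing for every $\gamma>0$. Letting $\gamma\to0$, we find that
\begin{equation}\label{eq:test}
\frac{\sum_j\phi_N(\theta_jt)}{\sum_i\phi_N(\lambda_it)}\quad\text{is increasing in $t$, for every $N$.}
\end{equation}
Put $t=1/c$ and let $N\to\infty$. By \eqref{eq:lim}, $L_k^\theta/L_k^\lambda$ is decreasing on $(\lambda_{(1)},\infty)$ with finitely many points removed. By left continuity it is decreasing on the whole interval.
\end{proof}

\begin{corollary}\label{cor:KT}
Assume that $tr(t)$ and $tr'(t)/r(t)$ are decreasing. Let $\bl\in(0,\infty)^n$, and obtain $\bt$ by replacing any of its entries with positive numbers not exceeding $\lambda_{(1)}$. Then $X_{n:n}^\lambda\leq_{lr}\Xt$.
\end{corollary}

\begin{proof}
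For $c>\lambda_{(1)}$, the difference $L_1^\theta(c)-L_1^\lambda(c)$ counts the replaced entries with $\lambda_i\geq c$. It is nonnegative and decreasing, while $L_1^\lambda$ is positive and increasing. Hence $\bl\preceq_1\bt$, and Theorem \ref{th:main} applies with $k=1$.
\end{proof}

The vectors \eqref{eq:KT} are of this form. So Theorem 4.6 of \citet{KT} is a special case, and its assumption on $t^2r'(t)$ is not needed. For the vectors \eqref{eq:KT}, the latter fact can also be read off from their Theorem 4.7.

To use Theorem \ref{th:main} with $k=2$ and $k=3$, we must place the gamma distributions in the classes $\cC_k$. The following comparison lemma handles both values of $k$.

\begin{lemma}\label{lem:ode}
Let $y$ be continuous on $[0,\infty)$ with $y(0)=0$. Suppose that $y'=b\,(T-y)$ on $(0,\infty)$, where $b$ and $T$ are positive functions. Then $y>0$ on $(0,\infty)$. If $T$ is increasing, so is $y$.
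\end{lemma}

\begin{proof}
Suppose that $y(t_0)\leq0$ for some $t_0>0$. The minimum of $y$ on $[0,t_0]$ is then attained at some $t_1>0$, with $y(t_1)\leq0$ and $y'(t_1)\leq0$. This contradicts the equation, so $y>0$.

Now let $T$ be increasing and fix $t_0>0$. The maximum of $y$ on $[0,t_0]$ is attained at some $t_1>0$, where $y'(t_1)\geq0$. Therefore $y(t_0)\leq y(t_1)\leq T(t_1)\leq T(t_0)$, which gives $y'(t_0)\geq0$.
\end{proof}

Let $G_a$ be the gamma distribution function with shape $a$ and unit scale, and let $\psi_a(t)=tG_a'(t)/G_a(t)$. That $\psi_a$ is decreasing and convex is known from \citet{KFK}, and \citet[Lemma 4.3]{KT} showed that $G_a\in\cC_1$ for $a\leq1$. The next proof does not rely on these facts.

\begin{lemma}\label{lem:gamma}
For every $a>0$, $G_a\in\cC_2$. Moreover, $G_a\in\cC_3$ if and only if $a\leq1$.
\end{lemma}

\begin{proof}
A change of variable and termwise integration give
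\begin{equation}\label{eq:series}
\frac a{\psi_a(t)}=a\int_0^1x^{a-1}e^{t(1-x)}\,dx=\sum_{j=0}^\infty\frac{t^j}{(a+1)\cdots(a+j)} .
\end{equation}
Thus $g_0=\psi_a$ is smooth on $[0,\infty)$, both $g_0$ and $g_1$ are positive there, and
\[
g_0(0)=a,\qquad g_1(0)=\frac a{a+1}.
\]
Logarithmic differentiation of $\psi_a(t)=t^ae^{-t}/(\Gamma(a)G_a(t))$ yields the first of the identities below. The other two follow by successive differentiation, using $g_j'=-g_{j+1}$:
\begin{align}
tg_1&=g_0\,(t+g_0-a),\label{eq:g1}\\
tg_2&=g_1\,(t+2g_0+1-a)-g_0,\label{eq:g2}\\
tg_3&=g_2\,(t+2g_0+2-a)-2g_1(1-g_1).\label{eq:g3}
\end{align}
Evaluating \eqref{eq:g3} and its derivative at zero, we obtain
\begin{equation}\label{eq:zero}
g_2(0)=\frac{2a}{(a+1)^2(a+2)}>0,\qquad g_3(0)=\frac{3(1-a)}{(a+1)(a+3)}\,g_2(0).
\end{equation}

For $t>0$, consider the distribution on $\{0,1,2,\ldots\}$ with weights proportional to the terms of the series \eqref{eq:series}. Its mean is $\eta_1(t)$ and its variance is $t\eta_1'(t)$. Hence $\eta_1>0$ and $\eta_1'>0$. By \eqref{eq:g1}, $\eta_1'=1-g_1$, so $g_1<1$.

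By \eqref{eq:g2}, $\eta_2=t+2g_0+1-a-g_0/g_1$. Since $(g_0/g_1)'=-1+\eta_2/\eta_1$, it follows that
\[
\eta_2'=\frac1{\eta_1}\,(T_2-\eta_2),\qquad T_2=2\eta_1(1-g_1)>0 .
\]
Also $\eta_2(0)=0$. Lemma \ref{lem:ode} gives $\eta_2>0$, so $g_2>0$ and $g_1$ is strictly decreasing. Consequently $T_2$ is increasing, and the same lemma shows that $\eta_2$ is increasing. Thus $G_a\in\cC_2$.

By \eqref{eq:g3}, $\eta_3=t+2g_0+2-a-Q$, where $Q=2g_1(1-g_1)/g_2$. We have
\[
Q'=-2(1-2g_1)+\frac{2(1-g_1)\,\eta_3}{\eta_2},
\]
and therefore
\[
\eta_3'=\frac{2(1-g_1)}{\eta_2}\,(T_3-\eta_3),\qquad T_3=\frac32\,\eta_2\,\frac{1-2g_1}{1-g_1}.
\]
Since $g_2(0)>0$, the function $\eta_3$ is continuous at zero, with $\eta_3(0)=0$. If $a\leq1$, then $g_1(t)<g_1(0)\leq1/2$ for $t>0$. The function $(1-2x)/(1-x)$ is positive and decreasing for $0<x<1/2$, so $T_3$ is positive and increasing. By Lemma \ref{lem:ode}, $\eta_3$ is positive and increasing, and $G_a\in\cC_3$. If $a>1$, then $g_3<0$ near zero by \eqref{eq:zero}, so $G_a\notin\cC_3$.
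\end{proof}

Write $EGG(\beta,\alpha,\gamma)$ for the exponentiated generalized gamma distribution function $G_a(t^\beta)^\gamma$, where $a=\alpha/\beta$ and $\gamma>0$. For $\gamma=1$ it is $GG(\beta,\alpha)$. Under this baseline, $(\Xl)^\beta$ is the largest order statistic of the scale model with baseline $G_a^\gamma$ and parameters $\bl^\beta$. The map $t\mapsto t^\beta$ and its inverse preserve both stochastic orders. Hence a comparison for a fixed $\beta$ reduces to the case $\beta=1$.

\begin{theorem}\label{th:GG}
\begin{itemize}
\item[a)] $\Xl\leq_{lr}\Xt$ for all baselines $GG(\beta,\alpha)$, $\alpha,\beta>0$, if and only if $\bl\preceq_1\bt$.
\item[b)] Fix $\beta>0$. Then $\Xl\leq_{lr}\Xt$ for all baselines $EGG(\beta,\alpha,\gamma)$, $\alpha,\gamma>0$, if and only if $\bl^\beta\preceq_2\bt^\beta$.
\item[c)] Fix the baseline $EGG(\beta,\alpha,\gamma)$. The implication
\[
\bl^\beta\preceq_3\bt^\beta\quad\Longrightarrow\quad\Xl\leq_{lr}\Xt
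\]
holds for all pairs of vectors if and only if $\alpha\leq\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
The ``if'' parts of b) and c) follow from Theorem \ref{th:main} and Lemma \ref{lem:gamma}. The relation $\preceq_1$ depends only on the relative positions of the entries. So $\bl\preceq_1\bt$ implies $\bl^\beta\preceq_1\bt^\beta$, and the ``if'' part of a) follows from b) and Lemma \ref{lem:order}.

We turn to the converses. In a) and b), the reverse hazard rate ordering gives $\sum_i\psi_a(\lambda_i^\beta t)\leq\sum_j\psi_a(\theta_j^\beta t)$. Letting $t\to0$, we get $m\leq n$.

a) For the baseline $GG(N,aN)$, the ratio of the densities is
\[
\frac{\prod_jG_a((\theta_jt)^N)}{\prod_iG_a((\lambda_it)^N)}\cdot\frac{\sum_j\psi_a((\theta_jt)^N)}{\sum_i\psi_a((\lambda_it)^N)} .
\]
Let $a\to0$. Then $G_a(x)\to1$ for $x>0$ by Markov's inequality, and $\psi_a(x)/a\to e^{-x}$ by \eqref{eq:series}. We obtain \eqref{eq:test} with $k=1$, and conclude as in Theorem \ref{th:main}.

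b) Take $\beta=1$. Letting $\gamma\to0$ in \eqref{eq:lr} shows that $\sum_j\psi_a(\theta_jt)/\sum_i\psi_a(\lambda_it)$ is increasing in $t$ for each $a$. By \eqref{eq:series} and monotone convergence, $a/\psi_a(ax)\to\sum_{j\geq0}x^j$ as $a\to\infty$. In other words, $\psi_a(ax)/a\to(1-x)_+$. Putting $t=a/c$ and letting $a\to\infty$, we see that $L_2^\theta/L_2^\lambda$ is decreasing on $(\lambda_{(1)},\infty)$.

c) Take $\beta=1$ and
\begin{equation}\label{eq:pair}
\bl=(2,2,5),\qquad\bt=(1,4,4).
\end{equation}
Then
\[
\frac{L_3^\theta(c)}{L_3^\lambda(c)}=\frac{(c-1)^2}{2(c-2)^2}\quad(2<c\leq4),\qquad
\frac{L_3^\theta(c)}{L_3^\lambda(c)}=1+\frac{(5-c)_+^2}{2(c-2)^2}\quad(c\geq4),
\]
so $\bl\preceq_3\bt$. The two vectors have the same sum and the same sum of squares, while $\sum\lambda_i^3=141$ and $\sum\theta_j^3=129$. By Taylor's formula at zero,
\[
\sum_j\psi_a(\theta_jt)-\sum_i\psi_a(\lambda_it)=2g_3(0)\,t^3+O(t^4).
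\]
If $a>1$, this is negative for small $t$ by \eqref{eq:zero}. Then even the reverse hazard rate ordering fails.
\end{proof}

\begin{example}
Let $n\geq2$, $\bl=(2,4,\ldots,2n)$ and $\bt=(1,3,\ldots,2n-1)$, so that the two vectors interlace. We have $\bar\theta(2j)=j<\bar\lambda(2j)$ for $1\leq j\leq n$, and $\bar\theta(2j-1)=j=\bar\lambda(2j-1)$ for $2\leq j\leq n$. By Lemma \ref{lem:order}, $\bl\preceq_2\bt$. The maxima are therefore likelihood ratio ordered for every gamma baseline. The relation $\preceq_1$ fails here, since $L_1^\theta/L_1^\lambda$ equals $1$ on $(2,3]$ and $2$ on $(3,4]$.

For the pair \eqref{eq:pair} and a gamma baseline, the ordering holds exactly when the shape is at most one. For this pair $\bl\overset{w}{\leq}\bt$ fails, because $2+2<1+4$, and hence so does $\bl\preceq_2\bt$. Thus the case $k=3$ gives comparisons of exponential samples that lie outside weak majorization.
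\end{example}

For the following configurations the answer is exact for each individual baseline.

\begin{corollary}\label{cor:iff}
Let the baseline be $EGG(\beta,\alpha,\gamma)$, with any $\alpha,\beta,\gamma>0$, and let $m=n$. Suppose that for each $i$ either $\theta_{(i)}\leq\lambda_{(1)}$ or $\theta_{(i)}\geq\lambda_{(i)}$. Then
\[
X_{n:n}^\lambda\leq_{lr}\Xt\quad\Longleftrightarrow\quad X_{n:n}^\lambda\leq_{rh}\Xt\quad\Longleftrightarrow\quad\sum_{i=1}^n\theta_i^\beta\leq\sum_{i=1}^n\lambda_i^\beta .
\]
\end{corollary}

\begin{proof}
We may take $\beta=1$ and arrange both vectors increasingly. The first statement implies the second. The second says that $\sum_i\psi_a(\theta_it)-\sum_i\psi_a(\lambda_it)\geq0$. This function vanishes at zero, where its derivative is $g_1(0)\sum_i(\lambda_i-\theta_i)$. So the second statement implies the third.

Assume the third, and let $p$ be the number of indices with $\theta_i\leq\lambda_1$. Then $\theta_i\geq\lambda_i$ for $i>p$. If $p=0$, we would also have $\theta_1>\lambda_1$, contradicting the inequality between the sums. Hence $p\geq1$.

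Let $c\geq\lambda_1$, and let $j\geq p$ be the number of indices with $\theta_i\leq c$. If $j=p$, then $\bar\theta(c)\leq\lambda_1\leq\bar\lambda(c)$. If $j>p$, then $\lambda_j\leq\theta_j\leq c$ and $\sum_{i>j}\theta_i\geq\sum_{i>j}\lambda_i$, so
\[
\bar\theta(c)=\frac1j\sum_{i\leq j}\theta_i\leq\frac1j\sum_{i\leq j}\lambda_i\leq\bar\lambda(c).
\]
By Lemma \ref{lem:order}, $\bl\preceq_2\bt$, and Theorem \ref{th:GG} b) gives the first statement.
\end{proof}

The hypothesis holds whenever no entry of $\bt$ lies strictly between $\lambda_{(1)}$ and $\lambda_{(n)}$. For $\beta\leq1$, weak majorization implies the inequality between the sums. The corollary therefore contains the comparisons with a homogeneous exponential, gamma or Weibull sample in \citet{KX}, \citet{ZB14} and \citet{FB}. It also contains the likelihood ratio comparisons of two-valued vectors with $\theta_1\leq\lambda_1\leq\lambda_2\leq\theta_2$ in \citet{DKR}, \citet{Zhao}, \citet{ZB12,ZB15} and \citet{TK}.

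We next derive two explicit criteria from the case $k=3$. For $m=n$, differentiating $L_3^\theta/L_3^\lambda$ shows that
\begin{equation}\label{eq:W}
\bl\preceq_3\bt\quad\Longleftrightarrow\quad W:=L_3^\theta L_2^\lambda-L_2^\theta L_3^\lambda\geq0\ \text{ on }(\lambda_{(1)},\infty).
\end{equation}
The first criterion says that weak majorization of the powered parameters is enough, in any dimension, if no gap between partial sums exceeds twice an earlier gap.

\begin{corollary}\label{cor:gaps}
Let the baseline be $EGG(\beta,\alpha,\gamma)$ with $\alpha\leq\beta$, and let $m=n$. Put $S_j=\sum_{i\leq j}(\lambda_{(i)}^\beta-\theta_{(i)}^\beta)$. Then
\[
0\leq S_l\leq2S_j\ \text{ for all }1\leq j\leq l\leq n\quad\Longrightarrow\quad X_{n:n}^\lambda\leq_{lr}\Xt .
\]
\end{corollary}

\begin{proof}
Take $\beta=1$, arrange both vectors increasingly, and fix $c>\lambda_1$. For $0\leq s\leq1$ let
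\[
d_i=c-(1-s)\lambda_i-s\theta_i,\qquad A(s)=\sum_i(d_i)_+,\qquad B(s)=\frac12\sum_i(d_i)_+^2 .
\]
Then $d_1\geq\cdots\geq d_n$, and $d_1>0$ because $S_1\geq0$. In particular $B\leq d_1A/2$. Let $l$ be the number of positive $d_i$. For all but finitely many $s$ we have $A'=S_l$ and, by summation by parts,
\[
B'=\sum_{i\leq l}(\lambda_i-\theta_i)d_i=\sum_{j<l}S_j(d_j-d_{j+1})+S_ld_l\geq\frac{S_ld_1}2 .
\]
Hence $B'A-A'B\geq S_l(d_1A/2-B)\geq0$, and the continuous function $B/A$ is increasing. Comparing its values at $s=0$ and $s=1$ gives $W(c)\geq0$. Now apply \eqref{eq:W} and Theorem \ref{th:GG} c).
\end{proof}

Consider next the multiple-outlier model with both values allowed to change:
\begin{equation}\label{eq:MO}
\bl=(\underbrace{\lambda_1,\ldots,\lambda_1}_{p},\underbrace{\lambda_2,\ldots,\lambda_2}_{q}),\qquad
\bt=(\underbrace{\theta_1,\ldots,\theta_1}_{p},\underbrace{\theta_2,\ldots,\theta_2}_{q}),
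\end{equation}
where $\lambda_1\leq\lambda_2$, $\theta_1\leq\theta_2$, $p,q\geq1$ and $p+q=n$. Corollary \ref{cor:iff} settles this model for exponentiated generalized gamma baselines unless $\lambda_1<\theta_2<\lambda_2$. For that case we have a sufficient condition.

\begin{corollary}\label{cor:MO}
Let $\bl$ and $\bt$ be given by \eqref{eq:MO}, with $\theta_1\leq\lambda_1<\theta_2<\lambda_2$. Then $X_{n:n}^\lambda\leq_{lr}\Xt$ for every $F\in\cC_3$ if and only if
\begin{equation}\label{eq:quad}
p(\lambda_1-\theta_1)(\lambda_2-\theta_1)\geq q(\theta_2-\lambda_1)(\lambda_2-\theta_2).
\end{equation}
In particular, the ordering holds for the baseline $EGG(\beta,\alpha,\gamma)$ with $\alpha\leq\beta$ if the $\beta$th powers of the parameters satisfy \eqref{eq:quad}.
\end{corollary}

\begin{proof}
For $\lambda_1<c\leq\lambda_2$ we have $L_3^\lambda(c)=(c-\lambda_1)L_2^\lambda(c)/2$, so
\[
W(c)=\tfrac12L_2^\lambda(c)\left[p(c-\theta_1)(\lambda_1-\theta_1)-q(c-\theta_2)_+(\theta_2-\lambda_1)\right].
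\]
The expression in brackets is concave in $c$ and nonnegative at $c=\lambda_1$. It is therefore nonnegative on the whole interval if and only if it is nonnegative at $c=\lambda_2$, which is \eqref{eq:quad}. For $c>\lambda_2$ we have $W'=n(L_3^\theta-L_3^\lambda)\geq0$, because $\theta_1\leq\lambda_1$ and $\theta_2\leq\lambda_2$. By \eqref{eq:W}, condition \eqref{eq:quad} is thus equivalent to $\bl\preceq_3\bt$. Theorems \ref{th:main} and \ref{th:GG} finish the proof.
\end{proof}

Finally, the two systems may share components that do not follow the baseline $F$.

\begin{theorem}\label{th:Z}
Let $F\in\cC_k$ and $\bl\preceq_k\bt$. Let $Z$ be a lifetime independent of both samples, with reverse hazard rate $r_Z$. If $r_Z/\rt$ is decreasing, then
\[
\max(\Xl,Z)\leq_{lr}\max(\Xt,Z).
\]
\end{theorem}

\begin{proof}
The ratio of the two reverse hazard rates is
\[
\frac{\rl+r_Z}{\rt+r_Z}=1-\frac{1-\rl/\rt}{1+r_Z/\rt}.
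\]
By Theorems \ref{th:rh} and \ref{th:ratio}, the numerator of the last fraction is nonnegative and increasing. Its denominator is positive and decreasing. So the left side is decreasing and at most one, and \eqref{eq:SS} applies.
\end{proof}

To recover Theorem 4.7 of \citet{KT}, take $k=1$, and let $\bl$ and $\bt$ consist of $p$ copies of $\lambda_1$ and of $\lambda_1^*$, respectively. Let $Z$ have distribution function $H(\lambda_0t)^q$, where $\lambda_1^*\leq\min(\lambda_0,\lambda_1)$ and $H$ is a second baseline for which $r_H/r$ is decreasing. Then $r_Z/r_{p:p}^\theta$ is a constant multiple of the product of $r_H(\lambda_0t)/r(\lambda_0t)$ and $\psi(\lambda_0t)/\psi(\lambda_1^*t)$, and both factors are decreasing.

\end{document}
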